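\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\Amc}{\ensuremath{\mathcal{A}}\xspace}
\newcommand{\Bmc}{\ensuremath{\mathcal{B}}\xspace}
\newcommand{\Tmc}{\ensuremath{\mathcal{T}}\xspace}
\newcommand{\Umc}{\ensuremath{\mathcal{U}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\DLLiteR}{\ensuremath{\textsl{DL-Lite}_R}\xspace}
\newcommand{\Horn}{\textsl{Horn-}\ensuremath{\mathcal{ALCHI}}\xspace}
\newcommand{\Rsk}{\ensuremath{\mathfrak{D}_{\mathsf{sk}}}\xspace}
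\newcommand{\PTime}{\ensuremath{\mathrm{P}}\xspace}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}\xspace}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}\xspace}
\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}\xspace}
\newcommand{\MSO}{\ensuremath{\mathrm{MSO}_2}\xspace}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\pA}{(\mathcal{A},\vec a)}
\newcommand{\pB}{(\mathcal{B},\vec b)}

\begin{document}

\title{The Data Complexity of Finding Smallest Proofs for Answers to Queries
Mediated by Frontier-Guarded Ontologies (Technical Report)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proof explains why a tuple is an answer to an ontology-mediated query, and
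smaller proofs are easier to inspect. We determine, assuming $\FPT\neq\Wone$,
for which fixed ontologies and conjunctive queries the least size of a proof in
the Skolemized deriver of Alrabbaa et al.\ can be computed in time polynomial in
the data. The classification covers all frontier-guarded existential rules
without constants, and hence \DLLiteR, \EL and \Horn. If smallest proofs can
always be obtained from data of bounded treewidth, then their size is computed
by a fixed weighted Datalog program. Otherwise, the problem is \Wone-hard with
the size as parameter. We then show that this boundary is undecidable already
for \EL and instance queries, and that, unless $\PTime=\NP$, for some such query
the problem is neither in \PTime nor \NP-complete. In contrast, query answering
in \EL is known to have a decidable trichotomy.
\end{abstract}

\section{Introduction}

A consequence of a description logic (DL) ontology can be explained by the
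axioms responsible for it~\cite{SC03}, or by a \emph{proof} that derives it
from them~\cite{BCR08,LPAR20,CADE21}. Alrabbaa, Borgwardt, Koopmann and
Kovtunova~\cite{Source,Follow} asked how hard it is to find a \emph{small} proof
for an answer to a conjunctive query (CQ). They distinguish the \emph{size} of a
proof, which counts a shared subproof once, from its \emph{tree size}, which
counts it once for every use.

Since the data are usually much larger than the ontology and the query, the data
complexity of this problem is of particular interest. It is in $\mathsf{AC^0}$
if the query can be rewritten into a union of CQs (UCQ)~\cite{Source}, and for
tree size it is in \PTime for all of \EL~\cite{Follow}. Minimizing size, however,
is \NP-hard already for propositional Horn clauses~\cite{ABMP01}; see
also~\cite{LPAR20}. This says little about a given recursive ontology. For query
\emph{answering}, Lutz and Sabellek~\cite{LS22} classified every single
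ontology-mediated query (OMQ) based on \EL: it is in $\mathsf{AC^0}$,
NL-complete or \PTime-complete, and one can decide which. To our knowledge, no
such classification was known for finding small proofs.

In this paper, we give one for the size of proofs in the Skolemized deriver \Rsk
of~\cite{Source}. It applies to every OMQ~$Q$ that consists of frontier-guarded
rules and a CQ, both without constants. We associate with~$Q$ a \emph{width}
$w_Q(n)$, which measures the treewidth of the data that proofs of size at
most~$n$ need.
\begin{itemize}
\item The width is bounded iff the least proof \emph{size} for~$Q$ is the least
weighted \emph{tree size} for some fixed Datalog program. In this case the
problem is in \PTime. In all other cases it is \Wone-hard
(Theorem~\ref{th:main}). Thus, unless $\FPT=\Wone$, rewriting and then minimizing
tree size solves every tractable case.
\item Under the Exponential Time Hypothesis (ETH), unbounded width determines
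the best exponent of the data in the running time, up to a logarithmic factor
(Theorem~\ref{th:exponent}).
\item Already for \EL and instance queries, bounded width is undecidable. If
$\PTime\neq\NP$, then tractability itself is undecidable, and there are
\NP-intermediate cases (Theorem~\ref{th:el}). Hence the classification can
neither be made effective nor be turned into a \PTime/\NP-complete dichotomy.
\end{itemize}
For query answering, undecidability and non-dichotomy results of this kind are
known for the much more expressive logic $\mathcal{ALCF}$~\cite{BCLW14}.

Our arguments draw on several sources. Bounding the width of optimal solutions
and then using dynamic programming is the method of Feldmann and
Marx~\cite{FM} for Steiner networks and of Amarilli, Groz and Wein~\cite{AGW}
for walks with few distinct edges. Our hardness proof follows Chen's
extension~\cite{Chen14} of Grohe's theorem~\cite{Grohe07} to existential
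positive queries. That work characterizes fixed-parameter tractability, and
shows that it differs there from polynomial time. In our setting the two
coincide, because tree automata~\cite{Cou90} can handle all size bounds at once.
For \EL, we use the way in which Almagor, Boker and Kupferman~\cite{ABK22} encode
counter machines into weights to prove Krob's theorem~\cite{Krob94}, together
with Ladner's diagonalization~\cite{Ladner75}. The main difficulty is to control
the sharing of subproofs on \emph{arbitrary} data, which may be cyclic and may
use all auxiliary symbols. Complete proofs are in the appendix.

\section{Preliminaries}

\paragraph*{DLs and Existential Rules}
An \emph{existential rule}~$\rho$ has the form
$\psi(\vec y,\vec z)\to\exists\vec u.\,\chi(\vec z,\vec u)$, where the body~$\psi$
and the head~$\chi$ are non-empty conjunctions of relational atoms whose
arguments are variables. The variables~$\vec z$ that occur in both form the
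\emph{frontier}. The rule is \emph{frontier-guarded}~\cite{BLMS11} if one body
atom, the \emph{guard}, contains all of~$\vec z$. A \emph{TBox} is a finite set
of frontier-guarded rules, and an \emph{ABox} is a finite set of atoms over
individual names, called \emph{assertions}. This covers \DLLiteR, \EL and \Horn,
but not nominals. As in~\cite{Follow}, we consider only consistent knowledge
bases and omit~$\bot$. If $\top$ is needed as a body, we define it by rules.

\paragraph*{Conjunctive Queries}
A (frontier-guarded) \emph{OMQ} is a pair $Q=(\Tmc,\q(\vec x))$ of a TBox and a
CQ without individual names. An \emph{instance query} is a CQ of the form
$G(x)$. A \emph{pointed ABox} $\pA$ consists of an ABox, which may use all
predicates of~$Q$, and a tuple of $|\vec x|$ individuals occurring in it. We
write $\pB\to\pA$ if there is a homomorphism from~\Bmc to~\Amc that
maps~$\vec b$ to~$\vec a$. By $\tw(\Amc)$ we denote the treewidth of the Gaifman
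graph of~\Amc.

\paragraph*{Proofs}
We use the deriver \Rsk of~\cite{Source}. Each rule~$\rho$ is Skolemized by
replacing $u_i$ with $f_{\rho,i}(\vec z)$. A proof is an acyclic hypergraph whose
leaves are assertions and Skolemized rules and whose sink is $\q(\vec a)$. The
schema $(\mathbf{MP_s})$ infers one ground head atom from a rule and the atoms
that match its body. At the end, $(\mathbf{C_s})$ conjoins the atoms that match
$\q(\vec a)$, and $(\mathbf{E_s})$ introduces the quantifiers. Let
$c_\q\in\{0,1,2\}$ be the number of these final steps that the form of~$\q$
requires. The \emph{size} of a proof is its number of vertices, and $\opt_Q\pA$
is the least size of a proof of $\Tmc\cup\Amc\models\q(\vec a)$, or~$\infty$ if
there is none.

It is convenient to forget the hyperedges. A \emph{derivation} over~\Amc is a
pair $(F,R)$ of a finite set~$F$ of ground atoms and a set $R\subseteq\Tmc$ such
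that, in some order of~$F$, every atom is in~\Amc or follows by
$(\mathbf{MP_s})$ from earlier atoms and a rule in~$R$. Its size is $|F|+|R|$.
The labels of a proof form a derivation, and a derivation yields a proof with at
most one vertex for each atom and rule. Therefore,
\[
 \opt_Q\pA=c_\q+\min\{|F|+|R| : (F,R)\text{ is a derivation over \Amc and }
 F\models\q(\vec a)\}.
\]
Homomorphisms extend to Skolem terms and map derivations to derivations, so
\begin{equation}\label{eq:mono}
 \pB\to\pA\quad\text{implies}\quad\opt_Q\pA\le\opt_Q\pB .
\end{equation}
We study the decision problem of~\cite{Source} for a fixed OMQ, denoted
$\OP(Q)$: given $\pA$ with $\Tmc\cup\Amc\models\q(\vec a)$ and a number~$n$ in
binary, is $\opt_Q\pA\le n$? Whenever we speak of parameterized complexity, the
parameter is~$n$.

\section{The Width of Ontology-Mediated Queries}

Every answer to a frontier-guarded OMQ is already an answer over a tree-like
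unraveling of the ABox. But unraveling may duplicate atoms that a proof uses
several times. The following notion describes how far one can unravel without
exceeding a given proof size.

\begin{definition}[Width]
For $n\in\mathbb N$, let $w_Q(n)$ be the least $w\ge0$ such that, for every $\pA$
with $\opt_Q\pA\le n$, there is some $\pB\to\pA$ with $\opt_Q\pB\le n$ and
$\tw(\Bmc)\le w$. We say that $Q$ has \emph{bounded width} if the
function~$w_Q$ is bounded.
\end{definition}

\begin{example}\label{ex}
Consider the query $A(x)\land B(x)$ and the \EL TBoxes
\[
 \Tmc_1=\{\exists r.A\sqsubseteq A,\ \exists s.B\sqsubseteq B\},\qquad
 \Tmc_2=\{L\sqcap\exists r.A\sqsubseteq A,\ L\sqcap\exists s.B\sqsubseteq B\}.
\]
In both cases, a proof follows an $r$-path and an $s$-path. For~$\Tmc_1$, the two
paths share no atoms and can be pulled apart, so the width is at most~$1$.
For~$\Tmc_2$, take a square grid of individuals in~$L$. Let an $r$-path visit them
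row by row and an $s$-path column by column, and let both continue to a further
individual in~$A$ and~$B$. In a homomorphic preimage with an equally small proof,
the paths must still share all their $L$-assertions, so it contains the grid.
Hence the width is unbounded, although query answering is in NL.
\end{example}

\subsection{Critical ABoxes}

Let $\mathcal S_n$ be the set of pointed ABoxes with at most~$n$ assertions and
$\opt_Q\le n$. Up to isomorphism, it is finite and computable. We call
$\pB\in\mathcal S_n$ \emph{$n$-critical} if it is a core and has a homomorphism
to every member of~$\mathcal S_n$ that has a homomorphism to it.

\begin{restatable}{lemma}{LemCritical}\label{lem:critical}
If $\pB$ is $n$-critical, $h$ is a homomorphism from $\pA$ to $\pB$, and
$\opt_Q\pA\le n$, then there is a homomorphism~$g$ from $\pB$ to $\pA$ with
$h\circ g=\mathrm{id}$. Moreover, $w_Q(n)$ is the largest treewidth of an
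$n$-critical ABox (or~$0$ if there is none). In particular, it is computable
from~$Q$ and~$n$.
\end{restatable}

\subsection{Rewriting Size into Tree Size}

A \emph{weighted Datalog program}~$\Pi$ is a Datalog program without constants in
which every rule has a weight in~$\mathbb N$. Its extensional predicates are those
of~$Q$. The value $\Pi\pA$ is the least total weight of the rule applications in
a derivation \emph{tree} of $\Goal(\vec a)$ over~\Amc, or~$\infty$ if there is
none. This is Datalog over the tropical semiring~\cite{GKT07}. For fixed~$\Pi$,
the value can be computed in polynomial time by the Dijkstra-style algorithm that
is also used for tree size~\cite{Knuth77,CADE21}.

\begin{definition}[Size Rewriting]
A \emph{size rewriting} of~$Q$ is a weighted Datalog program~$\Pi$ with
$\Pi\pA=\opt_Q\pA$ for all pointed ABoxes $\pA$.
\end{definition}

A size rewriting has to anticipate all sharing in a smallest proof, because its
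own derivation trees cannot share anything. This can be done for all proofs that
come from ABoxes of a given treewidth.

\begin{restatable}{lemma}{LemProgram}\label{lem:program}
Let $Q$ be a frontier-guarded OMQ. Given~$w$, one can compute a weighted Datalog
program~$\Pi_w$ with $O(w+1)$ variables per rule such that, for all $\pA$,
\[
 \opt_Q\pA\ \le\ \Pi_w\pA\ \le\
 \min\{\opt_Q\pB : \pB\to\pA,\ \tw(\Bmc)\le w\}.
\]
\end{restatable}

The reason is that, due to the guards, the atoms of a derivation over~\Bmc have
almost the same treewidth as~\Bmc. The inferences themselves need not respect a
tree decomposition. However, we do not have to record them, since a tree
automaton can check that they exist.

\section{The Complexity of Finding Smallest Proofs}

We can now state the classification.

\begin{restatable}{theorem}{ThMain}\label{th:main}
Let $Q$ be a frontier-guarded OMQ.
\begin{enumerate}
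\item $Q$ has bounded width iff it has a size rewriting. In this case, $\opt_Q$
can be computed in polynomial time.
\item If $Q$ has unbounded width, then $\OP(Q)$ is \Wone-hard.
\end{enumerate}
Hence, if $\FPT\neq\Wone$, then $\OP(Q)$ is in \PTime iff it is fixed-parameter
tractable iff $Q$ has bounded width.
\end{restatable}

In the first case, one can also construct a smallest proof in time polynomial in
$|\Amc|$ and the size of that proof, if Skolem terms are stored with shared
subterms. Every UCQ-rewritable OMQ falls under this case: by~\eqref{eq:mono}, its
finite values $\opt_Q$ are bounded, so $w_Q$ is eventually constant.

For the lower bound, we encode a constraint satisfaction problem into a
homomorphic preimage of a critical ABox. The result must entail the query even if
the constraints are unsatisfiable, because this is a prerequisite of $\OP(Q)$. We
ensure it by adding an unraveling, whose treewidth is too small to affect the
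reduction. The existence of such unravelings is known, see e.g.~\cite{BBLP}; the
appendix contains a short proof of the version that we need.

\begin{restatable}{lemma}{LemUnravel}\label{lem:unravel}
For every frontier-guarded OMQ~$Q$ there is a number~$u_Q$ such that, whenever
$\opt_Q\pB<\infty$, there is some $(\Umc,\vec b)\to\pB$ with
$\opt_Q(\Umc,\vec b)<\infty$ and $\tw(\Umc)\le u_Q$.
\end{restatable}

The same constructions show how hard the intractable cases are.

\begin{restatable}{theorem}{ThExponent}\label{th:exponent}
For every frontier-guarded OMQ~$Q$, $\OP(Q)$ can be decided in time
$f(n)\cdot|\Amc|^{O(w_Q(n)+1)}$ for a computable~$f$. If $Q$ has unbounded width
and ETH holds, then it cannot be decided in time $f(n)\cdot|\Amc|^{g(w_Q(n))}$ for
any~$f$ and any $g(w)=o(w/\log w)$.
\end{restatable}

Instead of a smallest proof, one may want a smallest set of assertions that
yields the answer. For regular path queries, the study of this \emph{smallest
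witness problem} was begun in~\cite{AGW}, where a family of queries is solved by
bounding the width of optimal solutions. It turns out that this method is
complete, unless $\FPT=\Wone$. Here, \MSO is monadic second-order logic with
quantification over sets of elements and sets of facts.

\begin{restatable}{corollary}{CorWitness}\label{cor:witness}
Let $Q$ be a query over a finite signature that is preserved under homomorphisms
and definable in \MSO, for example a regular path query. Theorems~\ref{th:main}
and~\ref{th:exponent} remain true if $\opt_Q\pA$ denotes the least cardinality of
a sub-ABox that has the answer~$\vec a$, and $\OP(Q)$ is posed for all pointed
ABoxes.
\end{restatable}

\section{The Case of \texorpdfstring{\EL}{EL}}\label{sec:el}

Example~\ref{ex} may suggest that unbounded width is always caused by some
pattern in the TBox that one can detect and repeat to obtain \NP-hardness. This
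is not so.

\begin{restatable}{theorem}{ThEL}\label{th:el}
The following hold for OMQs~$Q$ that consist of an \EL TBox and an instance query.
\begin{enumerate}
\item Deciding whether $Q$ has bounded width is $\Sigma^0_2$-complete.
\item If $\PTime\neq\NP$, then it is undecidable whether $\OP(Q)$ is in \PTime.
\item If $\PTime\neq\NP$, then there is such a~$Q$ for which $\OP(Q)$ is in \NP,
but neither in \PTime nor \NP-hard, even under polynomial Turing reductions.
\end{enumerate}
\end{restatable}

To show this, we let a machine control the growth of the width. A \emph{counter
machine}~$M$ has finitely many counters, states, and transitions
$t=(p,\mathit{op},p')$. Every state has either one outgoing transition, labeled
$\mathsf{inc}_j$ or $\mathsf{nop}$, or two, labeled $\mathsf{dec}_j$ and
$\mathsf{zero}_j$ for the same~$j$. Of the latter, the first is taken iff
counter~$j$ is positive. Starting from the initial state~$p_0$ with all counters
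zero, $M$ has a unique infinite run. A step is \emph{marked} if it leaves~$p_0$,
and $\mu(\ell)$ is the number of marked steps among the first~$\ell$ steps of the
run.

\begin{restatable}{lemma}{LemMachine}\label{lem:machine}
From a counter machine~$M$, one can compute an \EL TBox~$\Tmc_M$ such that, for
$Q=(\Tmc_M,G(x))$, the problem $\OP(Q)$ is in \NP and
\begin{enumerate}
\item[(a)] $w_Q(n)\le\max\{8,\mu(n)+1\}$ for all~$n$;
\item[(b)] if $\mu$ is unbounded, then so is $w_Q$;
\item[(c)] if $\mu(\ell)=\Omega(\ell)$, then $\OP(Q)$ is \NP-hard.
\end{enumerate}
\end{restatable}

As in Example~\ref{ex}, a proof follows two paths. One of them spells a sequence
of transitions and can share $L$-assertions with the other at its marked steps.
An \EL TBox cannot verify that this sequence respects the counters. Instead, we
offer a second kind of proof, in which the two paths share nothing, and which is
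smaller if the sequence is incorrect. Thus, a \emph{smallest} proof can have high
width only along the actual run of~$M$.

A \emph{check} is a pair $\gamma=(j,\varepsilon)$ of a counter and a sign
$\varepsilon=\pm1$. Let $\delta_\gamma(t)\in\{-1,0,1\}$ be $\varepsilon$ times the
effect of~$t$ on counter~$j$. The \emph{$\gamma$-exits} are the
$\mathsf{dec}_j$-transitions if $\varepsilon=1$, and the
$\mathsf{zero}_j$-transitions if $\varepsilon=-1$. Consider a path
$t_1\dots t_\ell$ from~$p_0$ in the transition graph. Its first deviation from
the run, if any, decrements an empty counter or takes a zero test on a positive
one. Hence the path is a prefix of the run iff
\begin{equation}\label{eq:check}
 \textstyle\sum_{i\le\kappa}\delta_\gamma(t_i)\ge0\quad
 \text{for all checks $\gamma$ and all $\kappa$ such that $t_\kappa$ is a
 $\gamma$-exit.}
\end{equation}

We also need inferences with a prescribed cost. Since axioms count towards the
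size of a proof, a cost of~$z$ should need far fewer than~$z$ axioms. For
$z\ge4$, let $d=\lfloor\sqrt z\rfloor-1$ and $d'=d+z-(d+1)^2$. The \emph{macro}
$C\sqsubseteq_z A$ stands for the at most $5\sqrt z$ axioms
\begin{gather*}
 C\sqsubseteq B_0,\qquad
 B_{i-1}\sqsubseteq\exists e_i.D_1\ \text{ and }\
 \exists e_i.D_d\sqsubseteq B_i\quad(1\le i\le d),\\
 D_i\sqsubseteq D_{i+1}\quad(1\le i<d),\qquad
 B_{i-1}\sqsubseteq B_i\quad(d<i\le d'),
\end{gather*}
where $B_{d'}=A$, and all other names $B_i,D_i,e_i$ are fresh for each macro.
Deriving $A(b)$ from a match of~$C$ at~$b$ takes exactly $1+d(d+2)+(d'-d)=z$
atoms.

For $t=(p,\mathit{op},p')$, let $\step_t(A)=L\sqcap\exists r_t.A$ and $\nu_t=2$ if
$p=p_0$, and let $\step_t(A)=\exists r_t.A$ and $\nu_t=1$ otherwise. For every
such~$t$ and every check~$\gamma$, the TBox~$\Tmc_M$ contains
\begin{align}
 \step_t(X_{p'})&\sqsubseteq_{20K-\nu_t}X_p,\label{ax:x}\\
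 \step_t(Y_{\gamma,p'})&\sqsubseteq_{(20+2\delta_\gamma(t))K-\nu_t}Y_{\gamma,p},
   \label{ax:y}\\
 \step_t(X_{p'})&\sqsubseteq_{(20+2\delta_\gamma(t))K-\nu_t}Y_{\gamma,p}
   \qquad\text{if $t$ is a $\gamma$-exit},\label{ax:exit}\\
 X_{p_0}\sqcap Z&\sqsubseteq_K G,\label{ax:plain}\\
 Y_{\gamma,p_0}\sqcap S&\sqsubseteq_{2K}G,\label{ax:checking}
\end{align}
as well as $L\sqcap\exists s.Z\sqsubseteq Z$, $\ \exists s.S\sqsubseteq S$ and
$Z\sqsubseteq S$. The number $|\Tmc_M|$ of axioms is $O(\sqrt K)$ for fixed~$M$,
so we can choose $K\ge4$ with $|\Tmc_M|<K$.

It is not obvious that the proofs using~\eqref{ax:checking} have small width. In
a cyclic ABox, their $Y$-part and $X$-part can share assertions at arbitrarily
many places. We show that in a smallest proof the two parts visit these places in
orders that differ by a separable permutation. This yields the constant~$8$.

\section{Conclusion}

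For frontier-guarded OMQs, and assuming $\FPT\neq\Wone$, proof size in \Rsk can be
minimized efficiently exactly when it can be rewritten into tree size. Already in
\EL, no algorithm recognizes these cases. It would therefore be useful to have
broad syntactic conditions that imply bounded width. Even without them, each
program~$\Pi_w$ yields valid proofs, and optimal ones as soon as $w$ is large
enough for the data at hand. Our results do not cover the CQ deriver and the
temporal derivers of~\cite{Source}, nor nominals or transitive roles. We also
leave open whether the criterion of Corollary~\ref{cor:witness} is decidable for
regular path queries.

\appendix

\section{Additional Definitions and Known Results}

The \emph{Gaifman graph} of a structure joins distinct elements that occur
together in a fact. A \emph{tree decomposition} assigns a set of elements, a
\emph{bag}, to each node of a tree, such that each fact lies within a bag and the
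bags containing any given element form a non-empty subtree. The \emph{treewidth}
is the least possible size of a largest bag, minus one. A pointed ABox is a
\emph{core} if every homomorphism to itself is an automorphism. Every pointed ABox
is homomorphically equivalent to a sub-ABox that is a core.

A \emph{$k$-code} is a finite tree with at most two children per node. Each node
is labeled by a set $N\subseteq\{1,\dots,2k\}$ of at most~$k$ \emph{names} and a
set~$\Phi$ of facts over~$N$. It describes a structure in which a name denotes the
same element at adjacent nodes, and no other identifications are made. Every
structure of treewidth less than~$k$ has a $k$-code of linear size that lists each
fact exactly once.

\begin{fact}[\cite{Cou90,FFG02}]\label{f:mso}
Given an \MSO sentence and~$k$, one can compute a bottom-up tree automaton that
accepts exactly the $k$-codes of its models.
\end{fact}

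\begin{fact}[\cite{Knuth77}, applied to the ground program]\label{f:knuth}
If $\Pi$ has at most~$v$ variables per rule, then $\Pi\pA$ can be computed in time
polynomial in $|\Pi|\cdot|\Amc|^v$, where $|\cdot|$ denotes the number of symbols.
\end{fact}

A \emph{binary CSP}~$I$ on a graph~$H$ consists of a finite domain~$\Delta$ and,
for each edge of~$H$, a set of allowed pairs of values. A solution is a map
$V(H)\to\Delta$ that gives each edge an allowed pair.

\begin{fact}[\cite{GSS01,Grohe07,Marx10}]\label{f:csp}
Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded
treewidth. Solvability of binary CSPs~$I$ on graphs $H\in\mathcal H$ is \Wone-hard
with parameter~$|H|$. Under ETH, it cannot be decided in time
$f(H)\cdot|I|^{o(\tw(H)/\log\tw(H))}$ for any~$f$.
\end{fact}

The last fact says that permutations avoiding $2413$ and $3142$ are separable.

\begin{fact}[\cite{BBL98}]\label{f:sep}
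Consider two linear orders on a finite non-empty set. Suppose that no four
elements appear as $v_1,v_2,v_3,v_4$ in either one of the orders and as
$v_3,v_1,v_4,v_2$ in the other. Then the elements are the leaves of a binary tree
in which the leaves below each node form an interval in both orders.
\end{fact}

\section{Proof Details}

\subsection{Width}

\LemCritical*
\begin{proof}
If $\opt_Q\pA\le n$, then the assertions used by a smallest proof form a member
of~$\mathcal S_n$. In the situation of the first claim, this member maps to $\pB$,
so there is a homomorphism~$g_0$ from $\pB$ to $\pA$. Since $\pB$ is a core,
$h\circ g_0$ is an automorphism, and we take $g=g_0\circ(h\circ g_0)^{-1}$.

As $g$ is injective, we get $\tw(\Amc)\ge\tw(\Bmc)$. Hence $w_Q(n)\ge\tw(\Bmc)$ for
every $n$-critical $\pB$. Conversely, let $\opt_Q\pA\le n$. Among the finitely many
members of~$\mathcal S_n$ that map to $\pA$, choose one that is minimal in the
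homomorphism preorder. Its core is in~$\mathcal S_n$ by~\eqref{eq:mono}, is
$n$-critical, and maps to $\pA$.
\end{proof}

\LemProgram*
\begin{proof}
We first describe derivations by relational structures. Fix $R\subseteq\Tmc$. We
use the predicates~$P$ of~$Q$ for \emph{asserted} facts, copies~$P^*$ for
\emph{derived} facts, a predicate $\Ans$ of arity~$|\vec x|$, and a
predicate~$J_\rho$ of arity $|\vec z|+|\vec u|$ for each rule
$\rho=\psi(\vec y,\vec z)\to\exists\vec u.\,\chi(\vec z,\vec u)$ in~$R$. An element
that occurs at a $\vec u$-position of a $J$-fact is a \emph{null}. A finite
structure is an \emph{$R$-certificate} if the following hold, where stars are
ignored when matching atoms.
\begin{enumerate}
\item[(C1)] There is exactly one fact $\Ans(\vec b)$. Each null has only one
occurrence at a $\vec u$-position, and occurs neither in~$\vec b$ nor in an
asserted fact.
\item[(C2)] The derived facts can be ordered such that each of them is an atom of
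$\chi(\vec c,\vec d)$ for some fact $J_\rho(\vec c,\vec d)$, where
$\exists\vec y.\,\psi(\vec y,\vec c)$ has a match in the asserted and the earlier
derived facts.
\item[(C3)] $\q(\vec b)$ has a match in the asserted and derived facts.
\end{enumerate}
These conditions are expressible in \MSO. For (C2), one says that every set of
facts that contains the asserted ones and is closed under the described steps
contains all derived facts. The \emph{cost} of a certificate is $|R|+c_\q$ plus its
number of asserted and derived facts. It \emph{maps to} $\pA$ if some map~$h$ from
its elements to the individuals of~\Amc sends the asserted facts into~\Amc and
$\vec b$ to~$\vec a$. The values of~$h$ on nulls are irrelevant for this.

\smallskip\noindent\emph{If a certificate maps to $\pA$, then its cost is at least
$\opt_Q\pA$.}
Go through the derived facts in order. When $J_\rho(\vec c,\vec d)$ is used for the
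first time, redefine $h(d_i):=f_{\rho,i}(h(\vec c))$. The elements of~$\vec c$ occur
in asserted or earlier derived facts. By induction, those that are nulls have thus
already been redefined. By~(C1), no null is redefined twice. The images of the
asserted and derived facts, together with~$R$, therefore form a derivation over~\Amc
that satisfies $\q(\vec a)$.

\smallskip
Let $k$ be $|\vec x|$ plus the maximum of $w+1$ and the numbers of variables in the
rules of~\Tmc.

\smallskip\noindent\emph{If $\tw(\Bmc)\le w$ and $\opt_Q\pB<\infty$, then some
certificate of cost $\opt_Q\pB$ and treewidth less than~$k$ maps to $\pB$.}
Take a smallest derivation $(F,R)$. Let $F\cap\Bmc$ be asserted and
$F\setminus\Bmc$ derived, and add $\Ans(\vec b)$. For each derived atom, choose an
application of a rule~$\rho$ that produces it from earlier atoms. If $\vec t$ are
its frontier values, add
$J_\rho(\vec t,f_{\rho,1}(\vec t),f_{\rho,2}(\vec t),\dots)$. The nulls are then
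exactly the Skolem terms, and (C1) holds because $f_{\rho,i}(\vec t)$ determines
$\rho$, $i$ and~$\vec t$. Now take a tree decomposition of $F\cap\Bmc$ of width at
most~$w$ and add~$\vec b$ to all bags. Process the $J$-facts in the order of their
first use. The tuple~$\vec t$ lies in the atom that matches the guard, and hence in
an existing bag. Attach to this bag a new one that consists of the arguments of the
$J$-fact. The terms $f_{\rho,i}(\vec t)$ have not occurred before, so this is again
a tree decomposition. The new bag covers all atoms derived with this $J$-fact.

\smallskip
It remains to define a program whose value is the least cost of a certificate of
treewidth less than~$k$ that maps to $\pA$. For each~$R$, take the automaton for
$k$-codes of $R$-certificates from Fact~\ref{f:mso}, with disjoint state sets for
different~$R$. For each state~$\sigma$ and set~$N$ of at most~$k$ names, we use a
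predicate $I_{\sigma,N}$ of arity $|\vec x|+|N|$. Consider a transition that reads
the label $(N,\Phi)$ and leads from the states $\sigma_1,\dots,\sigma_j$ of the
children, $j\le2$, to~$\sigma$. For all name sets $N_1,\dots,N_j$ we add the rule
\[
 I_{\sigma,N}(\vec x,(y_\nu)_{\nu\in N})\ \leftarrow\
 \bigwedge_{i\le j}I_{\sigma_i,N_i}(\vec x,(y^i_\nu)_{\nu\in N_i})\ \land
 \bigwedge_{P(\nu_1,\dots,\nu_m)\in\Phi\text{ asserted}}P(y_{\nu_1},\dots,y_{\nu_m}),
\]
where $y^i_\nu=y_\nu$ if $\nu\in N$, and $y^i_\nu$ is fresh otherwise. For each
$\Ans$-fact in~$\Phi$, we unify the corresponding variables with~$\vec x$. To make
the rule safe, we require all its variables to be in the active domain, which is
defined by rules of weight~$0$. The weight of the rule is the number of asserted and
derived facts in~$\Phi$. For accepting states~$\sigma$, we add
$\Goal(\vec x)\leftarrow I_{\sigma,N}(\vec x,(y_\nu)_{\nu\in N})$ with weight
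$|R|+c_\q$.

A derivation tree of $\Goal(\vec a)$ amounts to an accepting run on a code together
with a map of the described certificate to $\pA$. Its weight is at least the cost of
the certificate, with equality if no fact is listed twice. Both inequalities follow.
\end{proof}

\subsection{Frontier-Guarded Ontologies}

\LemUnravel*
\begin{proof}
Let $k$ be the maximal arity of a predicate times the maximal number of atoms in a
rule body or in~$\q$. For a ground atom~$\alpha$, let $\ind(\alpha)$ be the set of
individuals that occur in it at any depth. If $\alpha$ is derivable from~\Bmc, then
$\ind(\alpha)$ lies within one assertion, by induction along the guards.

Consider the tree of all finite sequences of sets of at most~$k$ individuals
of~\Bmc. A node ending in the set~$V$ has a copy of each individual in~$V$ and of each
assertion over~$V$. It shares the copy of an individual with its parent if the
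individual is also in the set of the parent. The individuals in~$\vec b$ are their
own copies everywhere. The resulting infinite ABox maps to~\Bmc and has treewidth at
most $u_Q:=k+|\vec x|$.

We claim that if $\alpha$ is derivable from~\Bmc and $\ind(\alpha)\subseteq V$, then
its copy at each node ending in~$V$ is derivable. This is clear for assertions.
Otherwise, let $V'\supseteq\ind(\alpha)$ be the set of the at most~$k$ individuals in
the premises of~$\alpha$. At the child for~$V'$, the copies of the premises are
derivable by induction, and the copy of~$\alpha$ is the same as at the parent. Now
apply the claim to the atoms of a match of $\q(\vec b)$, at a node that contains all
their individuals, and let \Umc consist of the finitely many assertions used.
\end{proof}

\ThMain*
\begin{proof}
1.\ If $w_Q$ is bounded by~$w$, then Lemma~\ref{lem:program} and the definition of
width, applied with $n=\opt_Q\pA$, show that $\Pi_w$ is a size rewriting. By
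Fact~\ref{f:knuth}, it can be evaluated in polynomial time. To construct a proof,
break ties between derivation trees of equal weight by their number of nodes. The
certificate constructed in Lemma~\ref{lem:program} has size linear in its cost, so
the chosen tree has $O(\opt_Q\pA)$ nodes. The first claim in the proof of that lemma
turns it into a smallest proof.

Conversely, let $\Pi$ be a size rewriting with at most~$v$ variables per rule, and
take a derivation tree of $\Goal(\vec a)$ over~\Amc of least weight. Give each rule
application its own copies of its individuals, and identify the copies of the
individuals in its head with those of the parent application. The copied assertions
and the copied goal tuple form some $\pB\to\pA$ with $\tw(\Bmc)<v$. The copied tree
shows that $\opt_Q\pB=\Pi\pB\le\Pi\pA=\opt_Q\pA$. Hence $Q$ has bounded width.

\smallskip
2.\ For each~$n$ with $w_Q(n)>u_Q+|\vec x|$, compute an $n$-critical ABox of treewidth
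$w_Q(n)$. Delete the answer individuals from its Gaifman graph, and let $H_n$ be a
connected component of maximal treewidth. Then
\begin{equation}\label{eq:tw}
 u_Q<w_Q(n)-|\vec x|\le\tw(H_n)\le w_Q(n),
\end{equation}
so Fact~\ref{f:csp} applies to the class of these graphs. Let $I$ be a binary CSP
with domain~$\Delta$ on such a graph~$H$. In time depending only on~$H$, we find some
$n$ with $H_n\cong H$, the corresponding critical $\pB$, and $(\Umc,\vec b)$ as in
Lemma~\ref{lem:unravel}. We identify $H$ with~$H_n$.

Define an ABox $\Amc_I$ as follows. For each $\alpha\in\Bmc$, consider all
assignments~$\tau$ of values to the vertices of~$H$ in~$\alpha$ that satisfy the
constraints between these vertices. For each of them, include the assertion obtained
from~$\alpha$ by replacing every such vertex~$v$ with $(v,\tau(v))$. In particular,
assertions without vertices of~$H$ are kept. Let $\Amc=\Amc_I\cup\Umc$, where the two
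parts share only individuals of~$\vec b$. Then $\Tmc\cup\Amc\models\q(\vec b)$. The
projection $(v,d)\mapsto v$ and the homomorphism from~\Umc combine into a
homomorphism~$h$ from $(\Amc,\vec b)$ to $\pB$. We show that $I$ is solvable iff
$\opt_Q(\Amc,\vec b)\le n$.

A solution~$\tau$ embeds~\Bmc into~$\Amc_I$ via $v\mapsto(v,\tau(v))$, and
\eqref{eq:mono} applies. Conversely, let $\opt_Q(\Amc,\vec b)\le n$, and take $g$ with
$h\circ g=\mathrm{id}$ from Lemma~\ref{lem:critical}. Since $g$ is injective, $g(H)$
is a copy of~$H$ that avoids~$\vec b$. Being connected, it lies entirely in~\Umc or
entirely in~$\Amc_I$. The first case is excluded by~\eqref{eq:tw}. Thus
$g(v)=(v,\tau(v))$ for some $\tau\colon V(H)\to\Delta$. Each edge of~$H$ lies in an
assertion~$\alpha$, and $g(\alpha)$ is one of the assertions of~$\Amc_I$ created
for~$\alpha$. So $\tau$ is a solution.

The reduction takes time $f(H)\cdot|I|^{c}$, where $f$ is computable and $c$ depends
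only on~$Q$, and $n$ depends only on~$H$. This shows \Wone-hardness.
\end{proof}

\ThExponent*
\begin{proof}
Compute $w=w_Q(n)$ by Lemma~\ref{lem:critical}. By Lemma~\ref{lem:program}, we have
$\opt_Q\pA\le n$ iff $\Pi_w\pA\le n$, and Fact~\ref{f:knuth} gives the running time.
For the lower bound, compose the assumed algorithm with the reduction above. This
solves binary CSPs on~$H_n$ with an exponent of $O(g(w_Q(n))+1)$, which is
$o(\tw(H_n)/\log\tw(H_n))$ by~\eqref{eq:tw}. This contradicts Fact~\ref{f:csp}.
\end{proof}

\CorWitness*
\begin{proof}
The homomorphic image of a witness is a witness, so \eqref{eq:mono} holds, and
Lemma~\ref{lem:critical} is proved as before. In Lemma~\ref{lem:program}, take as
certificates the ABoxes~\Bmc extended by one fact $\Ans(\vec b)$ such that $\vec b$ is
an answer over~\Bmc, and as cost the number of assertions. This class is definable in
\MSO by assumption, and the two claims about certificates are immediate. In the
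reduction we omit~\Umc; if some individual of~$\vec b$ does not occur in~$\Amc_I$, then
$I$ is unsolvable. The remaining arguments use no other property of~$\opt_Q$.
\end{proof}

\subsection{Ontologies in \texorpdfstring{\EL}{EL}}

Entailment is decidable in polynomial time for \EL and instance queries. It therefore
makes no difference below if we regard $\OP(Q)$ as a language in which inputs without
the entailment are negative instances.

\LemMachine*
\begin{proof}
We use the TBox $\Tmc_M$ from Section~\ref{sec:el}. Here $c_\q=0$. Skolem terms occur
only in $D_i$-atoms and as second arguments of $e_i$-atoms, and are never nested. Hence
only linearly many atoms are derivable, and $\OP(Q)$ is in \NP.

\paragraph*{The shape of derivations}
Take a derivation of $G(a)$ over an arbitrary ABox~\Amc. For each atom not in~\Amc, fix
one inference from earlier atoms, and discard everything that is not needed for $G(a)$.
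Suppose that $A(b)$ is inferred by the last axiom of a macro $C\sqsubseteq_zA$. If we
follow the inferences backwards, then either we pass through all $z$ atoms of the macro
and reach a match of~$C$, or we stop early at an assertion $B_i(b)$ or at assertions
$e_i(b,c)$ and $D_j(c)$. If we stop early, or if $A(b)$ is itself asserted, we call the
derivation of $A(b)$ an \emph{end piece}. It involves at most one individual
besides~$b$.

Unless the derivation of $G(a)$ is an end piece, it uses all of
macro~\eqref{ax:plain} or all of a macro~\eqref{ax:checking}. We call it \emph{plain}
or \emph{checking}, respectively. It then has two further parts.
\begin{itemize}
\item The \emph{walk} consists of \emph{nodes} $(b_0,p_0),\dots,(b_\ell,p_\ell)$ with
$b_0=a$, followed by an end piece at~$b_\ell$, say with $\eta$ atoms. Its $i$-th step
uses an assertion $r_{t_i}(b_{i-1},b_i)$, where $t_i$ leads from $p_{i-1}$ to~$p_i$, and
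also $L(b_{i-1})$ if $p_{i-1}=p_0$. In a plain derivation, all steps use~\eqref{ax:x}.
In a checking derivation, they use~\eqref{ax:y}, until possibly one step
uses~\eqref{ax:exit} and the remaining ones use~\eqref{ax:x}.
\item The \emph{tour} $c_0,\dots,c_m$ with $c_0=a$ follows $s$-assertions and ends in an
assertion $Z(c_m)$ or $S(c_m)$.
\end{itemize}
By acyclicity, the $X$- and $Y$-atoms along the walk are pairwise distinct, and so are
the $S$- and $Z$-atoms along the tour. Since macros use fresh names, different steps
share no derived atoms with each other or with the end piece. Two steps of the walk can
share an assertion only if they start at the same node.

In a plain derivation, all nodes are distinct, so each step contributes exactly $20K$
atoms. With $V=\{b_i: i<\ell,\ p_i=p_0\}$ and $V'=\{c_0,\dots,c_{m-1}\}$, its size is
exactly
\begin{equation}\label{eq:plain}
 K+20K\ell+\eta+(2m+1)+|V'\setminus V|+|R|.
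\end{equation}

\paragraph*{Proof of (a)}
Take a smallest derivation of $G(a)$ over~\Amc, and suppose that its size is at
most~$n$. We construct a homomorphic preimage~\Bmc of small treewidth that has a
derivation of no greater size. If the derivation is an end piece, its own assertions
suffice.

\smallskip\noindent\emph{Plain derivations.}
We claim that $t_1\dots t_\ell$ is a prefix of the run. Otherwise, \eqref{eq:check}
fails for some $\gamma$ and~$\kappa$. Form a checking derivation with the same walk and
end piece that uses~\eqref{ax:exit} in step~$\kappa$. Let it follow the same tour with
$\exists s.S\sqsubseteq S$ and use $Z\sqsubseteq S$ at~$c_m$. Its size is at most
\[
 2K+20K\ell+2K\textstyle\sum_{i\le\kappa}\delta_\gamma(t_i)+\eta+(2m+2)+|\Tmc_M|
 \ \le\ K+20K\ell+\eta+(2m+1).
\]
This is less than~\eqref{eq:plain}, a contradiction. Hence $|V|=\mu(\ell)\le\mu(n)$.

The individuals of~\Bmc are the nodes of the walk, with answer individual $(a,p_0)$, and
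fresh copies of the individuals of the tour and of the possible second individual of the
end piece. We identify the copy of~$c_j$ with $(c_j,p_0)$ if $j=0$, or if $j<m$ and
$c_j\in V$. Copy the assertions used by each step and by the two ends accordingly. The
copied derivation again has size~\eqref{eq:plain}. Deleting the nodes $(b,p_0)$ with
$b\in V$ leaves a forest, so $\tw(\Bmc)\le\mu(n)+1$.

\smallskip\noindent\emph{Checking derivations.}
Suppose that the tour uses $L\sqcap\exists s.Z\sqsubseteq Z$. Then it has $m+2$ atoms
over $S$ and~$Z$, and also uses $Z\sqsubseteq S$. We replace it by a simple path
from~$c_0$ to~$c_m$ along its $s$-assertions that uses only $\exists s.S\sqsubseteq S$
and, at~$c_m$, $Z\sqsubseteq S$. This increases neither the number of atoms nor the
number of axioms. We may thus assume that the tour is a simple path that shares no atom
with the walk.

Define~\Bmc as before, but identify only $c_0$ with a node of the walk. A node that
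occurs twice in the walk is a single individual of~\Bmc. Steps that share an assertion
in~\Amc also share its copy, because $r_t$ determines the states at both ends and $L$ is
used only in state~$p_0$. So the copied derivation is no larger. If no step
uses~\eqref{ax:exit}, then \Bmc is a tree. Otherwise, this step separates the walk into
two simple paths: the path~$W_1$ of nodes with $Y$-atoms and the path~$W_2$ of nodes with
$X$-atoms. It suffices to show $\tw(W_1\cup W_2)\le7$. Indeed, the edge of the separating
step adds at most one, and the tour and the end piece are pendant paths.

Let $v,v'$ be nodes such that $v$ strictly precedes~$v'$ on both paths, at distances
$d_1$ on~$W_1$ and $d_2$ on~$W_2$. Between $v$ and~$v'$, we can reroute $W_1$ along~$W_2$,
since \eqref{ax:x} and~\eqref{ax:y} need the same assertions. This removes at least
$18K-2\ge17K$ derived atoms per old step. It adds at most $22K$ atoms per new step and
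fewer than~$K$ axioms. By minimality, $17Kd_1\le22Kd_2+K$. We can reroute $W_2$
along~$W_1$ in the same way. Hence
\begin{equation}\label{eq:ratio}
 d_1\le\lambda d_2\quad\text{and}\quad d_2\le\lambda d_1,\qquad
 \text{where }\lambda=23/17<\sqrt2 .
\end{equation}
Suppose that four common nodes appear as $v_1,v_2,v_3,v_4$ on one of the paths, with
distance function~$d$, and as $v_3,v_1,v_4,v_2$ on the other, with distance
function~$d'$. The pairs $(v_1,v_2)$, $(v_3,v_4)$ and $(v_1,v_4)$ are in the same order on
both. By~\eqref{eq:ratio},
\[
 d(v_1,v_4)>d(v_1,v_2)+d(v_3,v_4)\ge\frac{d'(v_1,v_2)+d'(v_3,v_4)}{\lambda}
 >\frac{2\,d'(v_1,v_4)}{\lambda}\ge\frac{2\,d(v_1,v_4)}{\lambda^2},
\]
which contradicts $\lambda^2<2$. So Fact~\ref{f:sep} applies to the two orders on the
common nodes.

The rest is the argument of~\cite{AR08}. If there is at most one common node, then
$W_1\cup W_2$ is a forest. Otherwise, take the binary tree of Fact~\ref{f:sep}. Give each
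inner vertex the bag that consists of the first and last elements, in both orders, of the
intervals of its two children. These are at most eight elements. An endpoint of an
interval is an endpoint of each smaller interval that contains it, so the bags containing
a given element are connected. Two elements that are consecutive in one of the orders lie
in the bag of their least common ancestor. Hence the graph that joins consecutive common
nodes has treewidth at most~$7$. From this graph, $W_1\cup W_2$ arises by replacing each
edge with one or two paths and attaching pendant paths, which preserves the bound.

\paragraph*{Proof of (b) and (c)}
Let $\mu$ be unbounded. Consider a binary CSP~$I$ with domain~$\Delta$ on the $k\times k$
grid, $k\ge2$, with a prescribed value~$d_0$ for the top left cell. Solvability of such
instances is \NP-hard, since they include bounded tiling. Let $t_1\dots t_\ell$ be the
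shortest prefix of the run with $k^2$ marked steps, and $p_\ell$ its last state. Call a
position $i<\ell$ marked if step $i+1$ is. Then $0$ and $\ell-1$ are marked. Assign the
cells, row by row, to the marked positions. The ABox~\Amc has the individuals $(i,d)$ with
$0\le i\le\ell$ and $d\in\Delta$, the answer individual $a=(0,d_0)$, and the following
assertions:
\begin{itemize}
\item $r_{t_{i+1}}((i,d),(i+1,d))$ for unmarked $i<\ell$;
\item $r_{t_{i+1}}((i,d),(i+1,d'))$ for marked~$i$, if the cell of~$i$ is the last of its
row or $(d,d')$ is allowed for this cell and its right neighbor;
\item $s((i,d),(i',d'))$ for marked $i,i'$ whose cells are consecutive when the grid is
read column by column, if the cell of~$i$ is the last of its column or $(d,d')$ is allowed
for the two cells;
\item $L((i,d))$ for marked~$i$, as well as $s((\ell-1,d),(\ell,d))$,
$X_{p_\ell}((\ell,d))$ and $Z((\ell,d))$.
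\end{itemize}

Every walk spells $t_1\dots t_\ell$ and has $\eta=1$, and every tour has $m=k^2$ steps.
All plain derivations use the same set~$R_0$ of axioms, which is determined by
$t_1\dots t_\ell$. By~\eqref{eq:plain}, their size is $n+|V'\setminus V|$, where
\[
 n:=K+20K\ell+1+(2k^2+1)+|R_0|.
\]
A checking derivation must use~\eqref{ax:exit}, because its walk can only end in an
$X$-assertion. Its steps share no assertions, because they start at different positions.
By~\eqref{eq:check}, its size is at least $2K+20K\ell+1+(2k^2+1)>n$. Each of $V$ and~$V'$
contains exactly one individual for each marked position. Hence $\opt_Q(\Amc,a)\le n$ iff
there are a walk and a tour with $V=V'$. The walks correspond to the assignments that
satisfy the horizontal constraints, and the tours to those that satisfy the vertical ones,
in both cases with the value~$d_0$ in the first cell. So $\opt_Q(\Amc,a)\le n$ iff $I$ is
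solvable. If $\mu(\ell)=\Omega(\ell)$, then $\ell=O(k^2)$ and the reduction is polynomial.
This proves~(c).

For~(b), let $\Delta=\{d_0\}$ with all pairs allowed, so that $\opt_Q(\Amc,a)=n$. Let
$(\Bmc,b)\to(\Amc,a)$ and $\opt_Q(\Bmc,b)\le n$. The homomorphism assigns a position to
each individual of~\Bmc, and the size calculation above applies to~\Bmc unchanged. Thus
\Bmc has a walk and a tour with $V=V'$. Together they contain a subdivision of the
$k\times k$ grid, so $\tw(\Bmc)\ge k$. Hence $w_Q(n)\ge k$.
\end{proof}

\ThEL*
\begin{proof}
We consider deterministic Turing machines that run forever on the empty input and whose
states are each either \emph{on} or \emph{off}. Such a machine can be effectively
simulated by a counter machine~\cite{Minsky67}. While the simulated state is on, we insert
a detour after each step of the counter machine. The detour writes the number of the
current state into a spare counter and moves to a new initial state~$p_0$. From there, a
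chain of tests empties this counter and returns to the stored state; the value~$0$ starts
the simulation. Detours have bounded length. Let $Q$ be the OMQ obtained from this counter
machine by Lemma~\ref{lem:machine}. With Theorem~\ref{th:main}, we get the following.
\begin{itemize}
\item If the machine is on only finitely often, then $Q$ has bounded width and $\OP(Q)$ is
in \PTime.
\item If it is on infinitely often, then $Q$ has unbounded width.
\item If it is on from some time onwards, then $\OP(Q)$ is \NP-hard.
\end{itemize}

1.\ Membership in $\Sigma^0_2$ follows from Lemma~\ref{lem:critical}. For hardness, we
reduce the $\Sigma^0_2$-complete problem of whether a recursively enumerable set is finite.
The machine enumerates the set and is on for one step whenever it finds a new element.

2.\ We reduce the halting problem. The machine is on while it simulates a given
computation, and off forever once that computation halts. If $\PTime\neq\NP$, then
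$\OP(Q)$ is in \PTime iff the computation halts.

3.\ Let $N_1,N_2,\dots$ enumerate the oracle machines with polynomial clocks. By the
recursion theorem, our machine can obtain its own description and compute its own OMQ~$Q$.
It can then decide any instance of $\OP(Q)$ by exhaustive search. For $i=1,2,\dots$, it
goes through two stages.
\begin{itemize}
\item It stays on while it searches for an input on which $N_i$ with the empty oracle
disagrees with $\OP(Q)$.
\item It stays off while it searches for an input on which $N_i$ with the oracle $\OP(Q)$
disagrees with SAT.
\end{itemize}
If a stage of the first kind never ends, then $\OP(Q)$ is \NP-hard and is decided by~$N_i$.
If a stage of the second kind never ends, then $\OP(Q)$ is in \PTime and $N_i$ reduces SAT
to it. Both imply $\PTime=\NP$. Hence all stages end. So no~$N_i$ decides $\OP(Q)$, and
none reduces SAT to it.
\end{proof}

\end{document}
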